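# Random Equidistant Codes for the Error Coding Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error coding method builds a $k$ class classifier from $B$ binary ones. James and Hastie showed that an equidistant coding matrix makes it Bayes Optimal, while a completely random matrix gives exponential convergence to a limiting classifier. We construct one random matrix with both properties, provided $B$ is a multiple of four and at least a large constant times $k\log k$. For every Base Classifier whose limiting class is unique, our bound has a strictly larger exponent than the best possible one for a completely random matrix, at a cost of $O(k\log B)$ columns. When $k\log k\ll B\ll 2^k$, its worst case exponent at a fixed signal to noise ratio is asymptotically the best among all data independent coding matrices. We do not give a polynomial time way to generate the matrix.

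## 1 Introduction

A plug-in classification technique (PICT) runs a standard method, the *Base Classifier*, several times and combines the answers. The ECOC PICT of Dietterich and Bakiri (1995) does this for a $k$ class problem. With signs in place of zeros and ones, it has the following steps.

- Choose a $k\times B$ matrix $A$ with entries $\pm1$. Write $A_i$ for its rows and $A^j$ for its columns.
- Each column $z$ splits the classes into two groups. Train the Base Classifier on this split, and let $\hat p(z)$ be its estimate of the probability that the test point is in the positive group. Put $f(z)=2\hat p(z)-1$.
- Classify to the largest of the scores
$$\bar D_i=\frac1B\sum_{j=1}^B f(A^j)A_{ij}.$$
This is the usual rule of choosing the nearest row in L1 distance.

Fix the training set and the test point. The Base Classifier is then a function $f:\{\pm1\}^k\to[-1,1]$, which we allow to be arbitrary. Let $\mu_i=E_z[f(z)z_i]$, with $z$ uniform on $\{\pm1\}^k$.

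The main result of James and Hastie (1998, Theorems 2 and 4) concerns a matrix of independent fair signs. If $\arg\max_i\mu_i$ is unique, then
$$\Pr(\arg\max_i\bar D_i\ne\arg\max_i\mu_i)\le (k-1)e^{-mB}\tag{1}$$
for some $m>0$. They also called a matrix *Bayes Optimal* if it always returns the Bayes class when given exact probabilities, and showed that this holds just when its rows are equidistant. An independent matrix has this property only in the limit $B\to\infty$. They argued that designing the matrix cannot improve on independent sampling.

Later work has added structure to the problem. Nguyen et al. (2021) obtain exponential bounds when the binary classifiers err independently. Kumoi, Yagi, Kobayashi and Hirasawa (2026) find exact exponents for likelihood decoding of certain equidistant codes under Gaussian noise. Langford and Beygelzimer (2005) and Zhang and Scott (2025) bound the excess risk for Hadamard and low coherence matrices in terms of the errors on the chosen columns. Equidistant codes are studied by Windeatt and Ghaderi (2003) and Kumoi (2026), and Ramaswamy et al. (2014) obtain consistency by changing the decoder. To our knowledge, (1) has remained the best exponential rate for the L1 rule with an arbitrary Base Classifier and $B\ll2^k$.

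In this paper we keep that generality and improve the rate. We draw the matrix at random from among equidistant matrices, in such a way that its columns concentrate as well as $B-O(k\log B)$ independent ones. Section 2 states the results and Section 3 proves the central one. The remaining proofs are in the Appendix.

## 2 The Coding Matrix

A *design* is a probability distribution $\nu$ on $k\times B$ sign matrices that does not depend on the data. Assume that the largest $\mu_i$ is unique, call its class 1, and put
$$\Delta=\mu_1-\max_{i\neq1}\mu_i>0,\qquad \mathcal E=\{\bar D_i\ge \bar D_1\text{ for some }i\ne1\}.$$
Thus ties count as disagreements. Breaking them uniformly at random changes the probability by at most a factor of two.

Let $q$ be the vector of true posterior probabilities. The Bayes Classifier has $f(z)=\langle q,z\rangle$, so we measure the error of the Base Classifier by
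$$\sigma=\max_z|f(z)-\langle q,z\rangle|,\qquad v=E_z\big(f(z)-\langle q,z\rangle\big)^2 .$$

### 2.1 Independent and Deterministic Coding Matrices

For an independent matrix, $\bar D_i-\bar D_1$ is an average of independent terms. By the theorem of Chernoff (1952), (1) holds with
$$m=\min_{i\ne1}\ \sup_{\lambda\ge0}\ \Big(-\log E_z e^{\lambda f(z)(z_i-z_1)}\Big),\tag{2}$$
and $-B^{-1}\log\Pr(\mathcal E)\to m$ for fixed $k$ and $f$. From now on $m$ denotes this best constant. Since $z_i=z_1$ half of the time, $m\le\log2$ however accurate the Base Classifier is.

One would like disagreement to be rare whenever the gap $\Delta$ is not small compared with the error $\sigma$. The following quantity measures this.

**Definition 1** *For $0<\epsilon<1$, let $R(\nu,\epsilon)$ be the supremum of $\nu(\mathcal E)$ over all pairs $(q,f)$ with $\Delta>0$ and $\Delta\ge2\epsilon\sigma$. Any class may be the leading one.*

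Theorem 1 shows that the familiar designs do poorly by this measure.

**Theorem 1** *Let $k\ge3$ and $0<\epsilon<1$.*

*(a) The independent matrix has $R\ge1/4$. Every design has $R\ge k^{-3}\,\nu(A\text{ is not equidistant})$.*

*(b) A deterministic matrix with $B\le(1-\epsilon)2^{k-2}$ has $R=1$.*

*(c) Let $A$ consist of $B/w$ independent, identically distributed blocks, each obtained from one fixed $k\times w$ matrix by randomly permuting and negating rows and columns. If $n=\lceil\log_2(8w/(1-\epsilon))\rceil\le k$, then $R\ge(2k)^{-nB/w}$.*

Part (c) covers randomized orthogonal arrays in the sense of Owen (1992), and independent repetitions of them. Blocks with orthogonal rows have $w\ge k$, so for fixed $\epsilon$ their exponent $-B^{-1}\log R$ is $O(\log^2k/k)$, which tends to zero. A good design must therefore be equidistant with very high probability, and also far more random than a shuffled Hadamard matrix.

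### 2.2 Random Equidistant Coding Matrix

Our central result is that such a design exists. For a nonnegative function $g$ on a cube, write $\|g\|_p=(E_zg(z)^p)^{1/p}$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $k\ge2$, let $B$ be a positive multiple of $4$ with $B\ge2Ck\log B$, and put*
$$B'=B-Ck\log B,\qquad p=B/B'.$$
*Then there is a design $\nu^*$ under which $AA^T=BI$ always, each column is uniform on $\{\pm1\}^k$, and*
$$E\prod_{j=1}^Bg_j(A^j)\le2\prod_{j=1}^B\|g_j\|_p\qquad\text{for all }g_1,\dots,g_B\ge0.\tag{3}$$

The size condition holds once $B$ exceeds a constant multiple of $k\log k$. Any two rows are at Hamming distance $B/2$, so exact probabilities give $\bar D=q$ and every matrix drawn is Bayes Optimal. The columns are uniform, so $E\bar D_i=\mu_i$ and the target is the same as in (1).

Inequality (3) is of Brascamp–Lieb type. Its closest relative is the inequality with $p=2$ for a Haar orthogonal matrix (Barthe, Cordero-Erausquin, Ledoux and Maurey (2011)). Sign matrices with orthogonal rows are called partial Hadamard matrices. They were counted by de Launey and Levin (2010), and for $B$ of order $k^3$ and above by Davis (2026). Their counts show that simply conditioning (1) on orthogonality would cost a factor of roughly $B^{k^2/4}$.

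We can now improve (1). Let $\mathcal Q$ be the linear span of the products $z_lz_{l'}$ with $l\ne l'$, and put
$$m^*=\min_{i\ne1}\ \sup_{\lambda\ge0,\ Q\in\mathcal Q}\Big(-\log E_ze^{\lambda f(z)(z_i-z_1)+Q(z)}\Big).$$
This is (2) with a free control variate $Q$. Also let
$$\mathrm{kl}(a,u)=a\log\frac au+(1-a)\log\frac{1-a}{1-u},\qquad \Psi(\epsilon)=\inf_{0<u<1-\epsilon}\mathrm{kl}(u+\epsilon,u),$$
with $\Psi(\epsilon)=\infty$ for $\epsilon\ge1$. The function $\Psi$ goes back to Vajda (1970). Pinsker's inequality gives $\Psi(\epsilon)\ge2\epsilon^2$.

**Theorem 3** *Let $k$ and $B$ be as in Theorem 2. For every Base Classifier with $\Delta>0$,*
$$\nu^*(\mathcal E)\le2(k-1)\,e^{-m^*(B-Ck\log B)}.$$
*Moreover:*

*(i) $m^*\ge-\frac12\log(2e^{-m}-1)\ge m+m^2/2$.*

*(ii) $m^*\ge\Psi(\epsilon)/2$ for every $\epsilon>0$ with $\Delta\ge2\epsilon\sigma$. In particular $m^*\ge\Delta^2/(4\sigma^2)$.*

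*(iii) $m^*\ge\frac{\Delta}{16}\log(1+2\Delta/v)$.*

*If $\sigma=0$, then $m^*=\infty$.*

By (i), the exponent is strictly larger for every such Base Classifier. The gain outweighs the lost columns, in the sense that $m^*B'>mB$, as soon as $Ck\log B/B<m/(2+m)$. By (ii) and (iii), at a fixed gap $m^*$ grows without bound as the Base Classifier becomes accurate, while $m$ never exceeds $\log2$.

With $B=2^k$ one could list every column and get $\bar D=\mu$ exactly, so the interest lies in shorter codes. For these, Theorem 4 shows that (ii) cannot be improved by any design.

**Theorem 4** *Fix $0<\epsilon<1$. Let $k\to\infty$, and let $B=B(k)$ be a multiple of $4$ with $B/(k\log k)\to\infty$ and $B/2^k\to0$. Then*
$$\lim\ -\frac1B\log R(\nu^*,\epsilon)\ =\ \lim\ -\frac1B\log\inf_\nu R(\nu,\epsilon)\ =\ \frac{\Psi(\epsilon)}2 .$$

Finally, the number of columns lost in (3) has the right order.

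**Theorem 5** *There are absolute constants $c,B_0>0$ with the following property. Let $k\ge2$ and let $B\ge B_0$ be a multiple of $4$. If a design with orthogonal rows satisfies (3) with $p=B/B'$ for some $0<B'\le B$, then $B-B'\ge c\min(B,k\log B)$.*

## 3 Why does the equidistant matrix behave like an independent one?

We build the matrix one row at a time. If the present rows satisfy (3), they are very likely to have two regularity properties. Those properties imply that a random orthogonal row behaves almost like a row of independent signs, and this extends (3) by one row.

Throughout, $C$ is a sufficiently large absolute constant and $B$ is a positive multiple of 4. The condition $B\ge Cr\log B$, with $r\ge1$, then makes $B$ as large and $r/B$ as small as we need.

### 3.1 The Row by Row Algorithm

Put $\delta=2^{-25}$, $\kappa=\delta/64$ and $\ell_s=\log(eB/s)$. For an $r\times B$ sign matrix $A$ and $t\in\mathbb R^r$, write $\phi_j=\phi_j(t)=\langle t,A^j\rangle$. Let $A_J$ be the submatrix with columns in $J$, and let $\|\cdot\|$ be the operator norm. Define the lattice
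$$\Lambda=\Big\{\tfrac\pi2y:\ y\in\mathbb Z^r,\ \textstyle\sum_ly_l\text{ even}\Big\}.$$

**Definition 2** *The matrix $A$ is regular if $AA^T=BI$ and*

*(R1) $\sum_j\sin^2\phi_j(t)\ge\kappa B$ whenever $\mathrm{dist}(t,\Lambda)^2\ge\delta/2$;*

*(R2) $\|A_J\|^2\le B/(256\,\ell_s)$ whenever $|J|=s$ and $1\le s\le\delta B$.*

The design $\nu^*$ is the distribution of the output of the following procedure.

**Row by Row Algorithm**

- Draw the first row uniformly from $\{\pm1\}^B$.
- Suppose the current matrix $A$ has fewer than $k$ rows. If it is not regular, start again from the beginning. Otherwise append a row drawn uniformly from $\{x\in\{\pm1\}^B:Ax=0\}$.
- Repeat until there are $k$ rows.

Lemma 3 will show that the set in the second step is never empty.

Call a finite measure $\nu$ on $r\times B$ sign matrices *$(K,p)$-dominated* if
$$\int\prod_jg_j(A^j)\,d\nu\le K\prod_j\|g_j\|_p\qquad\text{for all }g_j\ge0.$$
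This property is preserved when $K$ or $p$ increases.

**Lemma 1** *Let $B\ge Cr\log B$, and let $\nu$ be a $(2,2)$-dominated measure on $r\times B$ sign matrices with orthogonal rows. Then the matrices that are not regular have mass at most $1/B$.*

*Proof.* **(R1).** Fix $t$ with $\mathrm{dist}(t,\Lambda)^2\ge\delta/2$, and let $Y(z)=\sin^2\langle t,z\rangle$. Then $E_zY=\frac12(1-\prod_l\cos2t_l)$. Write $t=\frac\pi2y+u$ with $y\in\mathbb Z^r$ and all $|u_l|\le\pi/4$. If $\sum y_l$ is odd, the product is at most zero. If it is even, then $|u|^2\ge\delta/2$, and the product equals $\prod_l\cos 2u_l\le e^{-2|u|^2}\le e^{-\delta}$. In both cases $E_zY\ge\delta/4$.

Since $0\le Y\le1$, we have $E_ze^{-2Y}\le1-E_zY/2\le e^{-\delta/8}$. Domination with $g_j=e^{-Y}$ and Markov's inequality give
$$\nu\Big(\sum_j\sin^2\phi_j(t)\le\delta B/32\Big)\le2e^{-\delta B/32}.$$

By periodicity it suffices to consider $t\in[-\pi,\pi]^r$. Divide this box into $(7B^2)^r$ equal cubes. From each cube that contains a point with $\mathrm{dist}(t,\Lambda)^2\ge\delta/2$, choose one such point. Within a cube, $\sum_j\sin^2\phi_j$ varies by at most $r/B\le1$. Also $\delta B/32-1\ge\kappa B$. So (R1) fails on mass at most $2(7B^2)^re^{-\delta B/32}\le1/(2B)$.

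**(R2).** Let $u$ be a unit vector and $\gamma$ a standard normal variable. Then
$$E_ze^{\langle u,z\rangle^2/4}=E_\gamma E_ze^{\gamma\langle u,z\rangle/\sqrt2}\le E_\gamma e^{\gamma^2/4}=\sqrt2 .$$
For $|J|=s$, take $g_j(z)=e^{\langle u,z\rangle^2/8}$ when $j\in J$ and $g_j=1$ otherwise. This gives
$$\nu\Big(|A_J^Tu|^2>\frac B{1024\,\ell_s}\Big)\le2\cdot2^{s/4}\exp\Big(-\frac B{2^{13}\ell_s}\Big).$$
The unit sphere has a $\frac12$-net of at most $5^r$ points, and $\|A_J\|$ is at most twice the maximum of $|A_J^Tu|$ over the net. For $s\le\delta B$ we have $s\ell_s^2\le2^{-15}B$, so
$$2^{s/4}\binom Bs\le e^{2s\ell_s}\le\exp\Big(\frac B{2^{14}\ell_s}\Big).$$
Hence (R2) fails on mass at most $2B\,5^r\exp\big(-B/(2^{14}\log(eB))\big)\le1/(2B)$. ∎

### 3.2 Why does one more row cost so little?

We need a standard fact about log-concave densities. It rests on the theorem of Prékopa (1973) that a convolution of log-concave functions is log-concave.

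**Lemma 2** *Let $t\in\mathbb R^r$ have density $\psi(t)e^{-B|t|^2/4}$, where $\psi$ is even and log-concave. Then $E\langle u,t\rangle^2\le2|u|^2/B$ for all $u$. If $M$ is positive semidefinite and $\|M\|\le B/8$, then $Ee^{t^TMt}\le e^{4\,\mathrm{tr}(M)/B}$.*

*Proof.* The function $\Gamma(y)=\int\psi(t)e^{-B|t-y|^2/4}dt$ is even and log-concave, so $\Gamma\le\Gamma(0)=1$. Completing the square,
$$Ee^{\langle u,t\rangle}=e^{|u|^2/B}\,\Gamma(2u/B)\le e^{|u|^2/B}.$$
Expanding at $u=0$ gives the first claim. For a standard normal vector $\gamma$,
$$Ee^{t^TMt}=E_\gamma Ee^{\langle(2M)^{1/2}\gamma,\,t\rangle}\le E_\gamma e^{2\gamma^TM\gamma/B}=\det(I-4M/B)^{-1/2}.$$
The second claim follows because $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$. ∎

The next lemma is the main step. Fourier inversion is an established tool for finding balanced sign vectors; see de Launey and Levin (2010), Kuperberg, Lovett and Peled (2017) and Hoberg and Rothvoss (2019). The scale $B\approx r\log r$ appears for matrices with independent entries in Altschuler and Niles-Weed (2022). At this scale we do not attempt a Gaussian approximation. Instead we compare two Fourier integrals with a common log-concave integral, whose value cancels.

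**Lemma 3** *Let $B\ge Cr\log B$ and let $A$ be a regular $r\times B$ matrix. The fraction $P_0$ of sign vectors $x$ with $Ax=0$ satisfies*
$$B^{-2r}\le P_0\le(3/B)^{r/2}.$$
*Let $x$ be uniform among these vectors, and let $p>1$ satisfy $1-1/p\ge8r\log B/(\kappa B)$. Then for all $g_j:\{\pm1\}\to[0,\infty)$,*
$$E\prod_jg_j(x_j)\le(1+1/B)\prod_j\|g_j\|_p .$$

*Proof.* For $\theta\in\mathbb R^B$ put $\tau_j=\tanh\theta_j$ and $W=\sum_j\tau_j^2$. Let $P_\theta$ be the probability that $Ax=0$ when the $x_j$ are independent signs with means $\tau_j$. We shall prove
$$P_\theta\le(1+1/B)\,e^{\eta W}P_0,\qquad \eta=\frac{4r\log B}{\kappa B}.\tag{4}$$

**Step 1: inversion.** The characteristic function of $Ax$ is
$$F_\theta(t)=\prod_j(\cos\phi_j+\mathrm i\,\tau_j\sin\phi_j).$$
The lattice $\Lambda$ is generated by the vectors $\pi e_l$ and $\frac\pi2(e_l+e_{l'})$, $l\ne l'$. The rows of $A$ are orthogonal, so the inner product of a generator with $Ax$ is $\pi$ times a sum of $B$ or $B/2$ signs. Since $4\mid B$, it lies in $2\pi\mathbb Z$. Thus $F_\theta$ is $\Lambda$-periodic. As $2\pi\mathbb Z^r\subset\Lambda$, Fourier inversion gives
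$$P_\theta=\frac1{|\Omega|}\int_\Omega F_\theta(t)\,dt,\qquad\Omega=\{t:|t|=\mathrm{dist}(t,\Lambda)\},\qquad|\Omega|=2(\pi/2)^r .$$

Let $J(t)=\{j:|\phi_j|>\pi/4\}$ and $\Omega_0=\{t:J(t)=\emptyset\}$. Because $\sum_j\phi_j^2=B|t|^2$, points of $\Omega_0$ have $|t|\le\pi/4$. Nonzero points of $\Lambda$ have length greater than $\pi/2$, so $\Omega_0\subset\Omega$.

**Step 2: log-concave integrals.** Let $h(\phi)=\cos\phi$ for $|\phi|\le\pi/4$ and $h(\phi)=0$ otherwise. For $|J|\le\delta B$ put
$$h_J(t)=\prod_{j\notin J}h(\phi_j),\qquad I_J=\int_{\mathbb R^r}h_J .$$
The function $h(\phi)e^{\phi^2/2}$ is log-concave, and (R2) gives $\sum_{j\notin J}\phi_j^2\ge B|t|^2/2$. So Lemma 2 applies to the density $h_J/I_J$.

We have $h(\phi)\ge1-2\phi^2$ and $|A^j|^2=r$. For $j\in J$, the first part of Lemma 2 therefore gives
$$I_{J\setminus\{j\}}=\int h_J\,h(\phi_j)\ge(1-4r/B)I_J\ge I_J/2.$$
By induction,
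$$I_J\le2^{|J|}I_\emptyset.\tag{5}$$
On the cube $\max_l|t_l|\le1/(2B)$ we have $\sum_j\phi_j^2\le1/4$, so $h_\emptyset\ge1/2$ there. Everywhere $h_\emptyset\le e^{-B|t|^2/2}$. Hence
$$\tfrac12B^{-r}\le I_\emptyset\le(2\pi/B)^{r/2}.\tag{6}$$

**Step 3: three regions.** Assume in this step that $W\le\kappa B/2$. Then $W\le\lfloor\delta B\rfloor$, so the vector $(\tau_j^2)$ is a convex combination of indicators of sets of size at most $\delta B$. By (R2), the matrix $M=\sum_j\tau_j^2A^j(A^j)^T$ has $\|M\|\le B/256$. Its trace is $rW$.

Every factor of $F_\theta$ has modulus at most one. If $|\phi_j|\le\pi/4$, then $\tan^2\phi_j\le2\phi_j^2$, so the modulus is
$$\cos\phi_j\,(1+\tau_j^2\tan^2\phi_j)^{1/2}\le h(\phi_j)e^{\tau_j^2\phi_j^2}.$$
Thus $|F_\theta(t)|\le h_J(t)e^{t^TMt}$ when $J(t)=J$. For the central region, Lemma 2 gives
$$\int_{\Omega_0}|F_\theta|\le I_\emptyset\, e^{4rW/B},\qquad\text{while}\qquad\int_{\Omega_0}F_0=I_\emptyset.\tag{7}$$

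Next take $t\notin\Omega_0$ with $|t|^2<\delta/2$. Each $j\in J(t)$ has $\phi_j^2>1/2$, so $1\le|J(t)|\le\delta B$. Fix a set $J$ of size $s$ in this range. Where $J(t)=J$ we have $|A_J^Tt|^2\ge s/2$, and therefore
$$|F_\theta(t)|\le e^{-8s\ell_s}\,h_J(t)\exp\big(t^T(M+16\ell_sA_JA_J^T)t\big).$$
By (R2), the matrix in the exponent has norm at most $B/8$. Its trace is $r(W+16s\ell_s)$. Lemma 2, (5) and $r\le B/16$ give
$$\int_{\{J(t)=J\}}|F_\theta|\le2^se^{-4s\ell_s}I_\emptyset\, e^{4rW/B}.$$
Now $2^s\binom Bs\le e^{2s\ell_s}$ and $s\ell_s\ge\log(eB)$. Summing over $J$, this region contributes at most
$$B(eB)^{-2}I_\emptyset\, e^{4rW/B}\le\frac{I_\emptyset\, e^{4rW/B}}{7B}.\tag{8}$$

Finally take $t\in\Omega$ with $|t|^2\ge\delta/2$. By (R1),
$$|F_\theta(t)|^2=\prod_j\big(1-(1-\tau_j^2)\sin^2\phi_j\big)\le e^{W-\kappa B}\le e^{-\kappa B/2}.$$
By (6) and $B\ge Cr\log B$, this region contributes at most
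$$|\Omega|\,e^{-\kappa B/4}\le\frac {I_\emptyset}{7B}.\tag{9}$$

**Step 4: proof of (4).** For $W\le\kappa B/2$, estimates (7)–(9) give
$$|\Omega|P_\theta\le\Big(1+\frac2{7B}\Big)I_\emptyset\, e^{4rW/B},\qquad|\Omega|P_0\ge\Big(1-\frac2{7B}\Big)I_\emptyset .$$
Dividing proves (4) in this case. Taking $\theta=0$ and using (6),
$$B^{-2r}\le\tfrac14(\pi B)^{-r}\le P_0\le\Big(\frac8{\pi B}\Big)^{r/2}\le\Big(\frac3B\Big)^{r/2}.$$
If $W>\kappa B/2$, then $P_\theta/P_0\le B^{2r}\le e^{\eta W}$. So (4) holds for all $\theta$.

**Step 5: the product inequality.** For $x$ uniform among the solutions of $Ax=0$,
$$Ee^{\langle\theta,x\rangle}=\frac{P_\theta}{P_0}\prod_j\cosh\theta_j\le(1+1/B)\prod_je^{\eta\tau_j^2}\cosh\theta_j .$$
Let $D(\tau)=\mathrm{kl}(\frac{1+\tau}2,\frac12)$, so that $D(\tau)\ge\tau^2/2$. We have $\log\cosh y\ge y\tau-D(\tau)$, with equality at $\tau=\tanh y$. Hence
$$\frac1p\log\cosh(p\theta_j)-\log\cosh\theta_j\ge\Big(1-\frac1p\Big)D(\tau_j)\ge\eta\tau_j^2 .$$
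This proves the lemma for $g_j(x_j)=e^{\theta_jx_j}$. Every positive function on $\{\pm1\}$ is a multiple of such a function, and nonnegative functions follow by continuity. ∎

**Proof of Theorem 2.** Consider one pass of the algorithm, without restarts. Let $\nu_r(A)$ be the probability that the pass reaches the $r$ row matrix $A$. We claim that for $r\le k$ the measure $\nu_r$ is $((1+1/B)^{r-1},p)$-dominated and has mass at least $1-(r-1)/B$. For $r=1$ this follows from independence.

Suppose the claim holds for some $r<k$. Since $p\le2$ and $(1+1/B)^k\le2$, Lemma 1 shows that at most mass $1/B$ is discarded at this stage. Also $1-1/p=Ck\log B/B$, so Lemma 3 applies once $C\ge8/\kappa$.

Given $g_j\ge0$ on $\{\pm1\}^{r+1}$, put $\tilde g_j(a)=\|g_j(a,\cdot)\|_p$ for $a\in\{\pm1\}^r$. Then $\|\tilde g_j\|_p=\|g_j\|_p$. Applying Lemma 3 to each regular $A$,
$$\int\prod_jg_j\,d\nu_{r+1}\le(1+1/B)\int\prod_j\tilde g_j(A^j)\,d\nu_r\le(1+1/B)^r\prod_j\|g_j\|_p .$$
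This proves the claim.

The design $\nu^*$ is $\nu_k$ divided by its mass. So (3) holds with constant $e^{k/B}/(1-k/B)\le2$. The rows are orthogonal by construction.

Negating a row preserves regularity and the solution set of $Ax=0$, and that set is symmetric under $x\mapsto-x$. Therefore $\nu^*$ is invariant under negating any row, and each column is uniform. ∎

## 4 Conclusion

Exact Bayes Optimality and exponential convergence can be had from the same coding matrix, once $B$ is a multiple of four and a large enough multiple of $k\log k$. Equidistance removes the sampling error from the part of $f$ that is linear in the column, and randomness controls what is left. The resulting exponent exceeds that of independent sampling, and it is minimax in the range of Theorem 4.

Like (1), our bounds concern agreement with $\arg\max_i\mu_i$, which need not be the Bayes class when the Base Classifier is imperfect. The lower bounds range over all functions $f$, so a particular learning method may allow better designs. The constant $C$ is very large, and we do not know how to run the algorithm in polynomial time. We also leave open whether (3) can hold for orthogonal rows with bounded $p$ when $B=O(k)$.

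## Appendix: Remaining Proofs

**Proof of Theorem 3.** Fix $i\ne1$, $\lambda\ge0$ and $Q\in\mathcal Q$, and put $G(z)=\lambda f(z)(z_i-z_1)+Q(z)$. Orthogonality gives $\sum_jQ(A^j)=0$. So $\bar D_i\ge\bar D_1$ implies $\sum_jG(A^j)\ge0$. Markov's inequality and (3), with $g_j=e^{G/p}$, give
$$\nu^*(\bar D_i\ge\bar D_1)\le2\,(E_ze^{G})^{B'}.$$
Optimizing over $\lambda$ and $Q$ and summing over $i$ proves the main bound.

For $b\in\mathbb R^k$ put
$$Y_b(z)=b_i-b_1+\big(f(z)-\langle b,z\rangle\big)z_i.$$
Since $z_i(1-z_1z_i)=z_i-z_1$ and $\langle b,z\rangle(z_i-z_1)-(b_i-b_1)\in\mathcal Q$, we have
$$(1-z_1z_i)Y_b-f(z)(z_i-z_1)\in\mathcal Q .$$
Write $E'$ for expectation given $z_1\ne z_i$. Elements of $\mathcal Q$ have mean zero, so $E'Y_b=\mu_i-\mu_1\le-\Delta$.

For $\lambda\ge0$ and any real $\beta$, we may take $G=\frac\lambda2(1-z_1z_i)Y_b+\beta z_1z_i$. Then
$$E_ze^G=\tfrac12e^\beta+\tfrac12e^{-\beta}E'e^{\lambda Y_b},$$
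whose minimum over $\beta$ is $(E'e^{\lambda Y_b})^{1/2}$. So the $i$th supremum in the definition of $m^*$ is at least
$$\tfrac12\sup_{\lambda\ge0}\big(-\log E'e^{\lambda Y_b}\big).\tag{10}$$

(i) Take $b=0$. Then $E'e^{2\lambda Y_0}=2E_ze^{\lambda f(z)(z_i-z_1)}-1$, whose infimum is at most $2e^{-m}-1$. Now apply (10), and note that
$$2e^{-m}-1=e^{-2m}\big(1-(e^m-1)^2\big)\le e^{-2m-m^2}.$$

(ii) Take $b=q$. If $\sigma=0$, then $Y_q$ is a negative constant and (10) is infinite. Otherwise $V=(Y_q-q_i+q_1+\sigma)/(2\sigma)$ lies in $[0,1]$. With $u=E'V$ we have $Y_q\le2\sigma(V-u-\epsilon)$. By convexity, as in Hoeffding (1963),
$$\inf_{\lambda\ge0}E'e^{\lambda Y_q}\le\inf_{\lambda\ge0}e^{-\lambda(u+\epsilon)}(1-u+ue^\lambda).$$
The right side is $e^{-\mathrm{kl}(u+\epsilon,u)}$ if $0<u\le1-\epsilon$, and zero otherwise. In both cases it is at most $e^{-\Psi(\epsilon)}$.

(iii) Take $b=q$ and suppose $v>0$. Under $E'$, the variance of $Y_q$ is at most $2v$, and $Y_q-E'Y_q\le4$. The moment generating function bound of Bennett (1962) gives
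$$\log E'e^{\lambda Y_q}\le-\lambda\Delta+\frac v8(e^{4\lambda}-1-4\lambda).$$
Put $x=2\Delta/v$ and $e^{4\lambda}=1+x$. Then (10) is at least
$$\frac v{16}\big((1+x)\log(1+x)-x\big)\ge\frac{vx}{32}\log(1+x)=\frac\Delta{16}\log(1+x).\qquad∎$$

**A family of Base Classifiers.** Theorems 1 and 4 use the following examples. Let $S=\{z:z_1\ne z_2\}$, let $0<a<1$, and let $\xi:S\to\{0,1\}$ have average $\bar\xi$. Put $q_1=\frac12+\frac{2a-1}8$, $q_2=1-q_1$ and
$$f(z)=\begin{cases}z_1,&z\notin S,\\ \frac12(\xi(z)-a)z_2,&z\in S.\end{cases}$$
Then $f(z)-\langle q,z\rangle$ is zero off $S$ and equals $\frac14(2\xi(z)-1)z_2$ on $S$, so $\sigma=1/4$. Also
$$\mu_1=\tfrac12+\tfrac14(a-\bar\xi),\qquad\mu_2=\tfrac12-\tfrac14(a-\bar\xi),\qquad|\mu_l|\le\tfrac18\quad(l\ge3).$$
If $\bar\xi\le a-\epsilon$, then class 1 leads and $\Delta\ge2\epsilon\sigma$, so $(q,f)$ is allowed in Definition 1. For every matrix,
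$$\bar D_2-\bar D_1=\frac1B\sum_{j:\,A^j\in S}\big(\xi(A^j)-a\big).\tag{11}$$

**Proof of Theorem 1.** (a) Fix distinct classes $i,l,h$. Let $q^0$ be uniform on them, put $\alpha=1/(5B)$, and take $q=(1-\alpha)q^0+\alpha e_i$ and $f(z)=\langle q,z\rangle$. Then $\sigma=0$ and class $i$ leads. If $\langle A_i,A_h\rangle<\langle A_l,A_h\rangle$, these inner products differ by at least 2, so
$$\bar D_l-\bar D_i\ge\frac{2(1-\alpha)}{3B}-2\alpha>0 .$$
Hence $R\ge\nu(\langle A_i,A_h\rangle<\langle A_l,A_h\rangle)$.

A matrix that is not equidistant has such a triple, which proves the general bound. For an independent matrix, the difference of the two inner products is a sum of $2B$ independent fair signs. It is positive with probability at least $1/4$.

(b) Take $a=(1+\epsilon)/2$, and let $\xi(z)=1$ just when $z$ is a column of the matrix. Then $\bar\xi\le B/2^{k-1}\le a-\epsilon$, and (11) is nonnegative.

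(c) There are at most $(2k)^n$ choices for the original positions and signs of the first $n$ rows of a block. All blocks make the most likely choice with probability at least $(2k)^{-nB/w}$. On this event, the first $n$ coordinates of every column lie in a fixed set $T$ of size at most $2w$. Take $a=(1+\epsilon)/2$, and let $\xi(z)=1$ just when $(z_1,\dots,z_n)\in T$. Then $\bar\xi\le4w/2^n\le a-\epsilon$, and (11) is nonnegative on the event. ∎

**Proof of Theorem 4.** Here $B'/B\to1$ and $\log k=o(B)$. Theorem 3(ii) gives $R(\nu^*,\epsilon)\le e^{-B(\Psi(\epsilon)/2-o(1))}$. It remains to prove a matching lower bound for every design $\nu$.

A column separates at most $k^2/4$ pairs of rows. By the averaging argument of Plotkin (1960), every matrix has two rows at distance at most $d=\lfloor Bk/(2(k-1))\rfloor$. After relabelling, rows 1 and 2 are this close with probability at least $k^{-2}$.

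Fix $0<u<a<1$ with $a-u>\epsilon$. In the family above, let the values $\xi(z)$ be independent Bernoulli variables with mean $u$, independent of $A$. Hoeffding's inequality gives
$$\Pr(\bar\xi>a-\epsilon)\le\exp\big(-2^k(a-\epsilon-u)^2\big).$$

Condition on a matrix with at most $d$ columns in $S$. If it has none, (11) is zero. Otherwise choose $T\subset S$ of size $d$ containing these columns, and put $s=\lceil ad\rceil+1$. For large $k$ this is possible and $s\le d$. By the standard binomial estimate, $\xi$ has exactly $s$ ones on $T$ with probability at least $e^{-d\,\mathrm{kl}(s/d,u)}/(d+1)$.

Given that event, let $V$ be the average of $\xi(A^j)$ over the columns in $S$, counted with multiplicity. It lies in $[0,1]$ and has mean $s/d\ge a+1/d$. Hence $V>a$ with probability at least $1/d$, and then (11) is positive. Averaging over $\xi$ and $A$,
$$R(\nu,\epsilon)\ge\frac{e^{-d\,\mathrm{kl}(s/d,u)}}{k^2d(d+1)}-\exp\big(-2^k(a-\epsilon-u)^2\big).$$
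Now $d/B\to1/2$, $s/d\to a$ and $B=o(2^k)$. So the right side is $e^{-B(\mathrm{kl}(a,u)/2+o(1))}$, whatever $\nu$ is. Let $a$ decrease to $u+\epsilon$, and take the infimum over $u$. ∎

**Proof of Theorem 5.** We may assume $B'\ge B/2$. Put $r=\min(\lfloor k/2\rfloor,\lfloor B/(C\log B)\rfloor)$, which is at least 1 for large $B_0$. The law of the first $r$ rows is $(2,2)$-dominated, so by Lemma 1 they form a regular matrix with probability at least $1/2$.

Each remaining row is orthogonal to these. By Lemma 3, this event therefore contains at most
$$2^{kB}(3/B)^{r(k-r)/2}\le2^{kB}(3/B)^{rk/4}$$
matrices. Taking the $g_j$ in (3) to be indicators of points shows that each matrix has probability at most $2\cdot2^{-kB'}$. Hence $2^{k(B-B')}(3/B)^{rk/4}\ge1/4$, and
$$B-B'\ge\frac r4\log_2\frac B3-1\ge c\min(B,k\log B).\qquad∎$$
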